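# Smoothness and cell simulation for exact Gaussian observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a signal be the image of a uniform cube point under a spherical coordinate map. Suppose each of $t$ successive blocks of at most $d/2$ exact Gaussian measurements sends a message with at most $\exp(Ad^2)$ values, where $A\ge1$. For large $d$, we prove that every output of $O(Adt)$ nats can be simulated, jointly with the signal and within total variation $1/d$, from the first $O(At+\log d)$ binary digits of each cube coordinate. The entire message history cannot detect Gaussian label noise below $\exp(-C(At+\log d))$. Both orders are optimal for blocks of at least $d/20$ rows, once $t$ and $At/\log d$ exceed an absolute constant. The proofs rest on a prior-free bound for $\Theta(d)$ weak derivatives of every acceptance probability.

## 1 Introduction

A bound on how much a message reveals does not say what it can reveal. One bit is enough to report a remote digit of a coordinate, or whether a system of equations is exactly consistent. This paper studies which features of a signal can be extracted from exact linear measurements that must pass through finite messages.

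Put $n=d-1$, draw $Z$ uniformly from $Q_0=[-1/(2\sqrt n),1/(2\sqrt n))^n$, and let
$$S=\phi(Z)=\bigl(Z,\sqrt{1-\|Z\|^2}\bigr).$$
The data arrive in $t$ blocks $(X_i,X_iS)$, where the $X_i$ are independent standard Gaussian $k\times d$ matrices. Each block sends one message, which may depend on its exact data and on all earlier messages.

For $k=\lfloor n/16\rfloor$ and messages with at most $\exp(Ad^2)$ values, OpenAI [8, Theorem 3.2] proved that the history contains $O_A(dt)$ nats about $Z$. That proof accompanies the messages by a dyadic cell of expected level $O_A(t)$. Such a cell holds up to the same order of information, but it lists only the leading digits of each coordinate. We ask whether the cell can replace the messages.

It can, for every output that is not too long. Let $k\le d/2$, let the history have at most $e^b$ values, and put
$$L=t+b/d^2+\log d. \tag{1}$$
Let $U$ be computed from the history and have at most $e^R$ values. Someone who knows only the level-$J$ cell containing $Z$ can draw a new point from that cell and run the protocol on it, obtaining $U'$. Theorem 5.1 shows that, for large $d$,
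$$\mathrm{TV}\bigl((Z,U),(Z,U')\bigr)\le 2^{-J}\exp\bigl(C(L+R/d)\bigr). \tag{2}$$
None of the terms $t$, $b/d^2$ and $R/d$ can be removed.

This leads to a description of the functions that the messages can compute. For measurable $f$ with countable range, let $\mathrm{acc}_J(f)$ be the best probability of guessing $f(Z)$ from the level-$J$ cell. Let $\mathrm{opt}_{t,A}(f)$ be the best probability from $t$ messages with at most $\exp(Ad^2)$ values each. Suppose $d$ is large, $d/20\le k\le d/2$, $A\ge1$, $t\ge C$ and $At\ge C\log d$. Theorem 6.2 then gives, for **every** such $f$,
$$\mathrm{acc}_{\lfloor cAt\rfloor}(f)-\frac1d\ \le\ \mathrm{opt}_{t,A}(f)\ \le\ \mathrm{acc}_{\lceil CAt\rceil}(f)+\frac1d, \tag{3}$$
with absolute constants $c,C>0$.

Two further consequences concern the entire history, again for $k\le d/2$ and large $d$. Gaussian label noise of standard deviation $\sigma$ changes its law by at most $\sigma e^{CL}$ in total variation. It also contains only $O(jL)$ nats about any fixed set of $j\le d/4$ coordinates.

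Because of the term $\log d$, these estimates are uninformative below a level of order $\log d$. We do not know whether that term is needed in (2).

### 1.1 Why smoothness survives a message

Fix an event determined by the history, and let $G(s)$ be its probability at signal $s\in\mathbb R^d$. Conditioning on the first message gives
$$G(s)=\mathbb E_X\sum_w\pi_w(X,Xs)\,G_w(s),$$
where $\pi_w$ is the message rule and $G_w$ is the probability of the event after message $w$. The rule may be arbitrarily rough, but it is constant along $\ker X$. Derivatives in those directions therefore fall only on $G_w$. Averaging over the random kernel recovers derivatives in all directions, in $L^2$, up to order about $(d-k)/2$.

A message can still select a continuation whose $q$th derivative is large near the signal. We control this by bounding the integral of $|\nabla^qG_w|^2$ on every radius-$r$ ball by a multiple of $r^{d-2q}$. Under that condition, exact projections have a bounded moment of order $m=d-k-2q$. Choosing among $N$ messages then costs a factor $C^dN^{1/m}$.

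We take both $q$ and $m$ proportional to $d$. The resolution of $G$ is roughly a $q$th root of its derivative bound, so each block improves it by at most $\exp(C(1+d^{-2}\log N))$. With only one derivative, the same argument would lose a factor exponential in $d$ per block.

### 1.2 Context and earlier inputs

Raz [12] proved a memory–sample separation for parity learning. For real linear problems, Sharan, Sidford, and Valiant [13] obtained a precision-dependent sample bound, and Dagan, Kur, and Shamir [2] obtained quadratic space bounds. The closest results are the exact-label bounds of [8, 9, 10]. In particular, [10] shows that estimating the whole signal to accuracy $\epsilon$ with $M$ bits needs $\Omega(d\log(1/\epsilon)/(1+M/d^2))$ samples.

Those exact-label bounds use the fact that an estimate is correct for very few signals. A Boolean guess can be correct for half of all signals, so they do not apply to it.

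Memory bounds for particular tests are known in other settings. Garg, Kothari, and Raz [5] treat distinguishing problems over $\mathbb F_2$. Pensia et al. [11] treat non-Gaussian component analysis with a bounded likelihood ratio. Statement (3) has the form of a lifting theorem, like that of Göös, Pitassi, and Watson [7]: a simple model simulates all protocols, whatever function they compute. Here digit depth takes the place of query complexity.

Several ingredients are borrowed.

- Propagating a local mass bound backward, with the selection cost $N^{1/m}$, is the method of [9], where it is applied to success probabilities. Lemmas 2.2 and 3.2 are versions of its estimates. Their moment expansion goes back to [13, Lemma 12].
- Lemma 3.3 uses the Fourier argument for velocity averaging of Golse, Lions, Perthame, and Sentis [6].
- Section 4 is a quantitative trace argument, in the spirit of [1].

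The new step is to propagate the mass of a high derivative. We prove all the analytic lemmas in the forms needed.

### 1.3 Reading the arguments

Section 2 fixes the model and the projection estimate. Section 3 proves the derivative bound, which involves no prior. Section 4 converts it into a Lipschitz estimate under any prior with a ball bound of dimension at least $k+8$. Section 5 specializes to the cube and to finite-state learners. Section 6 gives the matching protocols.

## 2 Finite messages, priors, and exact projections

Fix $1\le k<d$, and let $P_X$ be the law of a standard Gaussian $k\times d$ matrix. A *protocol* with $t$ blocks and communication $b$ is a rooted tree of depth at most $t$ with at most $e^b$ leaves. Each non-root node $w$ has a Borel rule $\pi_w:\mathbb R^{k\times d}\times\mathbb R^k\to[0,1]$. The rules at the children of any internal node sum to one everywhere.

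Given a signal $s\in\mathbb R^d$, the protocol starts at the root. At each internal node it draws a fresh $X\sim P_X$ and moves to the child $w$ with probability $\pi_w(X,Xs)$. The leaf reached is the *transcript* $\Pi$. An output $U$ is drawn from a law attached to that leaf, and $P_s$ denotes the law of $U$. Put
$$p_w(s)=\mathbb E_X\,\pi_w(X,Xs).$$

This is the message model of [8, Section 3], with one budget for the whole history. Messages with at most $\exp(Ad^2)$ values give $b=Atd^2$. A data-independent seed may also choose the protocol, in a jointly measurable way. Our bounds hold for each seed and can be averaged, so we omit it.

**Conventions.** Logarithms are natural. The constants $c,C>0$ are absolute and may change between occurrences. We write $B(x,r)$ for a closed ball and $v_i$ for the volume of the unit ball in $\mathbb R^i$. Integrating the Gaussian density over the ball of radius $\sqrt d$ gives
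$$v_i\,d^{i/2}\le(2\pi)^{i/2}e^{d/2}\le5^d\qquad(1\le i\le d). \tag{4}$$

For $0<\alpha\le d$ and $K\ge1$, call a probability $\mu$ on $B(0,1)$ *$(\alpha,K)$-spread* if $\mu(B(x,r))\le Kr^\alpha$ for all $x$ and $r>0$. Let $Q_J$ be the half-open level-$J$ dyadic cell containing $Z$. Its side is $2^{-J}/\sqrt n$ and its diameter is $2^{-J}$.

**Lemma 2.1 (The cube chart).** *The map $\phi$ is $2$-Lipschitz on $Q_0$. If $0\le j<n$ coordinates of $Z$ are fixed and the others are uniform, the law of $\phi(Z)$ is $(n-j,5^d)$-spread.*

*Proof.* On $Q_0$ we have $\|z\|\le1/2$, so the last coordinate of $\phi$ has gradient of norm less than one. A radius-$r$ ball confines the free coordinates to a radius-$r$ ball in $\mathbb R^{n-j}$. Their density is $n^{(n-j)/2}$, and (4) gives the claim. ∎

Write $\lambda=P_X\otimes dy$ on $\mathbb R^{k\times d}\times\mathbb R^k$.

**Lemma 2.2 (Exact projection moment).** *Let $m\ge2$ be an integer and $k+m\le a\le d$. Let $\nu$ be a Borel measure on $B(0,1)$ with $\nu(B(x,r))\le r^a$ for all $x,r$. The image of $P_X\otimes\nu$ under $(X,s)\mapsto(X,Xs)$ has a density $f$ relative to $\lambda$, and $\|f\|_{L^m(\lambda)}\le12^d$.*

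*Proof.* Let $F$ be an affine plane of dimension $j\le m-2$, and let $0<\delta\le1$. The projection of $B(0,1)$ onto $F$ has a $\delta$-net of size at most $(3/\delta)^j$. Balls of radius $2\delta$ about the net points cover the points of $B(0,1)$ within $\delta$ of $F$. Hence
$$\nu\{\operatorname{dist}(s,F)\le\delta\}\le6^d\delta^{a-j}\le6^d\delta^{k+2}.$$
In particular $\nu(F)=0$. Since $\nu$ has mass at most one, integrating this tail gives
$$\int\operatorname{dist}(s,F)^{-k}\,d\nu\le1+k6^d/2\le12^d. \tag{5}$$

Put $f_\eta(X,y)=(2\eta)^{-k}\nu\{s:\|Xs-y\|_\infty\le\eta\}$, and expand $f_\eta^m$ over points $s_1,\dots,s_m$. The admissible $y$ have volume at most $(2\eta)^k$. There are none unless $\|X(s_i-s_1)\|_\infty\le2\eta$ for every $i$.

Let $\Delta=\prod_{i\ge2}\operatorname{dist}(s_i,\operatorname{aff}(s_1,\dots,s_{i-1}))$, which is positive for almost every tuple. In one row of $X$, the $m-1$ projected differences form a Gaussian vector with density at most $(2\pi)^{-(m-1)/2}\Delta^{-1}$. The rows are independent, so
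$$\int f_\eta^m\,d\lambda\le\Bigl(\frac{2}{\sqrt{2\pi}}\Bigr)^{k(m-1)}\int\Delta^{-k}\,d\nu^{\otimes m}\le12^{d(m-1)}.$$
The last step applies (5) to $s_m,\dots,s_2$ in turn.

Some sequence of $f_\eta$ with $\eta\to0$ therefore converges weakly in $L^m(\lambda)$, to a function of norm at most $12^d$. Testing against continuous compactly supported functions identifies this limit as the density of the exact image. ∎

## 3 Smoothness of acceptance probabilities

Fix an integer $q\ge1$ such that
$$m=d-k-2q\ge2,$$
and put $a=d-2q=k+m$.

For a subspace $V$, let $\nabla_V^jf$ be the tensor of weak derivatives of order $j$ along $V$, measured in Hilbert–Schmidt norm. We omit $V$ when $V=\mathbb R^d$. Thus $|\nabla_V^jf|\le|\nabla^jf|$ whenever the latter exists. For $h\ge0$ and $G\in H^q_{\rm loc}(\mathbb R^d)$, define
$$\|h\|_*=\sup_{x,\,r>0}\frac1{v_dr^a}\int_{B(x,r)}h,\qquad \mathcal E(G)=\bigl\||\nabla^qG|^2\bigr\|_*.$$

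**Theorem 3.1 (Scale-invariant smoothness).** *Consider a protocol with $t$ blocks and communication $b$, and a function $\ell$ from its leaves to $[-1,1]$. Then $G(s)=\mathbb E_s\,\ell(\Pi)$ belongs to $H^q_{\rm loc}(\mathbb R^d)$, and*
$$\mathcal E(G)\le d^{Cd}\,C^{dt}\,e^{b/m}. \tag{6}$$

The proof has three ingredients. Section 3.1 controls $\|\cdot\|_*$ through one message. Section 3.2 recovers all derivatives from those along a random kernel. Section 3.3 localizes that global estimate. Section 3.4 combines them and iterates.

It will be enough to work on the unit ball. Indeed, the substitutions
$$h\mapsto r^{2q}h(x+r\,\cdot),\qquad G\mapsto G(x+r\,\cdot),\qquad \pi_w(X,y)\mapsto\pi_w(X,Xx+ry) \tag{7}$$
preserve $\|h\|_*$, $\mathcal E(G)$ and the class of rules. They turn $p_w$ into $p_w(x+r\,\cdot)$.

### 3.1 Local mass after one message

Sums over $w$ run over the children of one node.

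**Lemma 3.2.** *For Borel functions $h_w\ge0$ with $\|h_w\|_*<\infty$,*
$$\Bigl\|\sum_wp_wh_w\Bigr\|_*\le60^d\Bigl(\sum_w\|h_w\|_*^m\Bigr)^{1/m}.$$

*Proof.* By (7), it suffices to bound $v_d^{-1}\int_{B(0,1)}\sum_wp_wh_w$. Discard the terms of norm zero. The measure
$$\nu_w=\frac{h_w\mathbf 1_{B(0,1)}\,ds}{v_d\|h_w\|_*}$$
satisfies Lemma 2.2. Its projected density $f_w$ is carried by the closed set $\mathcal D=\{(X,y):y\in XB(0,1)\}$. Hadamard's inequality and (4) give
$$\lambda(\mathcal D)=v_k\,\mathbb E\sqrt{\det XX^{\mathsf T}}\le v_kd^{k/2}\le5^d.$$

Put $\beta_w=\int_{\mathcal D}\pi_w\,d\lambda$, so that $\sum_w\beta_w\le5^d$. Since $0\le\pi_w\le1$, Hölder's inequality gives
$$\int p_w\,d\nu_w=\int_{\mathcal D}\pi_wf_w\,d\lambda\le12^d\beta_w^{1-1/m}.$$
Multiply by $\|h_w\|_*$, sum over $w$, and apply Hölder's inequality to the sum. ∎

### 3.2 Averaging derivatives along the kernel

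**Lemma 3.3.** *Let $u_X(s)$ be jointly measurable and dominated by a fixed function in $L^1\cap L^2(\mathbb R^d)$. Put $V=\ker X$, and suppose $\mathbb E_X\|\nabla_V^qu_X\|_2^2<\infty$. Then $\bar u=\mathbb E_Xu_X$ belongs to $H^q(\mathbb R^d)$, and*
$$\|\nabla^q\bar u\|_2^2\le e^{d/2}\,\mathbb E_X\|\nabla_V^qu_X\|_2^2.$$

*Proof.* Write $\xi_V$ for the projection of $\xi\ne0$ onto $V$. The ratio $|\xi_V|^2/|\xi|^2$ has the beta law with parameters $(d-k)/2$ and $k/2$. Therefore
$$|\xi|^{2q}\,\mathbb E|\xi_V|^{-2q}=\prod_{i=1}^q\frac{d-2i}{d-k-2i}\le\frac{d^q}{2^qq!}\le e^{d/2}.$$
Here $m\ge2$ gives $d-k-2i\ge2(q-i+1)$. By Fubini and Cauchy–Schwarz,
$$|\xi|^{2q}\,|\widehat{\bar u}(\xi)|^2=|\xi|^{2q}\,|\mathbb E\,\hat u_X(\xi)|^2\le e^{d/2}\,\mathbb E\bigl[|\xi_V|^{2q}|\hat u_X(\xi)|^2\bigr].$$
Integrate in $\xi$ and use Plancherel's theorem. ∎

### 3.3 A weight that passes through derivatives

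Put $\psi(s)=(1+|s|^2)^{-d}$. Writing $\psi^2$ as an average of indicators of centered balls gives
$$\int\psi^2h\le v_d\|h\|_*\int_0^\infty\frac{ar^{a-1}\,dr}{(1+r^2)^{2d}}\le2v_d\|h\|_*. \tag{8}$$
The same calculation with exponent $d$ gives $\|\psi\|_2^2\le2v_d$.

We also need
$$|\nabla^i\psi^{\pm1}|\le(5d^{3/2})^i\,\psi^{\pm1}\qquad(0\le i\le d). \tag{9}$$
To see this, put $\omega=(1+|s|^2)^{-1}$ and $\omega_j=s_j\omega$. These functions are bounded by one in absolute value, and
$$\partial_j\psi^{\pm1}=\mp2d\,\omega_j\psi^{\pm1},\qquad\partial_j\omega=-2\omega_j\omega,\qquad\partial_j\omega_l=\delta_{jl}\omega-2\omega_j\omega_l.$$
By induction, a partial derivative of order $i$ is $\psi^{\pm1}$ times a polynomial of degree at most $i$ in these functions. The absolute values of its coefficients sum to at most $\prod_{j<i}(2d+3j)\le(5d)^i$. The tensor has $d^i$ entries, which proves (9).

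The factors in (9) grow with $d$. The next lemma confines them to an additive term, so they are not multiplied together over the blocks. Put
$$D=(10d^{5/2})^q\|\psi\|_2,\qquad\text{so that}\qquad D^2\le v_d\,d^{Cd}.$$

**Lemma 3.4.** *Let $V$ be a subspace, let $|f|\le1$, and suppose $\nabla_V^q(\psi f)\in L^2$. Put $N_1=\|\psi\nabla_V^qf\|_2$ and $N_2=\|\nabla_V^q(\psi f)\|_2$. Then*
$$N_1\le2N_2+D,\qquad N_2\le2N_1+D.$$

*Proof.* Let $u=\psi f$. Plancherel's theorem and Hölder's inequality give
$$\|\nabla_V^ju\|_2\le N_2^{j/q}\|\psi\|_2^{1-j/q}\qquad(0\le j\le q).$$
Apply the Leibniz rule to $f=\psi^{-1}u$. By (9),
$$|\psi\nabla_V^qf-\nabla_V^qu|\le\sum_{j<q}\binom qj(5d^{3/2})^{q-j}|\nabla_V^ju|.$$
With $x=N_2^{1/q}$ and $y=5d^{3/2}\|\psi\|_2^{1/q}$, it follows that
$$|N_1-N_2|\le(x+y)^q-x^q.$$
If $x\ge3qy$, the right side is at most $(e^{1/3}-1)N_2\le N_2/2$, and both claims follow. Otherwise $N_1$ and $N_2$ are both at most $(x+y)^q\le(4qy)^q$. This is at most $D$ because $q\le d/2$. ∎

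### 3.4 Closing the derivative bound

**Proposition 3.5 (One block).** *Let $G_w\in H^q_{\rm loc}$ be Borel, with $|G_w|\le1$ and $\mathcal E(G_w)<\infty$. Then $G=\sum_wp_wG_w$ belongs to $H^q_{\rm loc}$, and*
$$\mathcal E(G)\le C^d\Bigl(\sum_w\mathcal E(G_w)^m\Bigr)^{1/m}+d^{Cd}. \tag{10}$$

*Proof.* Put $E=(\sum_w\mathcal E(G_w)^m)^{1/m}$ and
$$f_X(s)=\sum_w\pi_w(X,Xs)\,G_w(s).$$
Then $|f_X|\le1$ and $G=\mathbb E_Xf_X$.

We first check that $\psi G_w\in H^q(\mathbb R^d)$. On unit balls, the $L^2$ norms of $G_w$ and $\nabla^qG_w$ are bounded uniformly in the center. Sobolev interpolation gives the same for the intermediate derivatives. The claim now follows from (9) and the decay of $\psi$. Only finiteness is used here.

Fix $X$, and let $V=\ker X$. The bounded function $s\mapsto\pi_w(X,Xs)$ is invariant under translation by $V$. Its mollifications are smooth and have the same invariance, so multiplication by them commutes with $\nabla_V^q$. Dominated convergence then gives, in the sense of distributions,
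$$\nabla_V^qf_X=\sum_w\pi_w(X,Xs)\nabla_V^qG_w,\qquad\nabla_V^q(\psi f_X)=\sum_w\pi_w(X,Xs)\nabla_V^q(\psi G_w).$$
The second identity shows that Lemma 3.4 applies to $f_X$. The first identity, Jensen's inequality, (8) and Lemma 3.2 give
$$\mathbb E_X\|\psi\nabla_V^qf_X\|_2^2\le\int\psi^2\sum_wp_w|\nabla^qG_w|^2\le2v_d\,60^dE.$$

Apply Lemma 3.4 for each $X$, and then Lemma 3.3 with $u_X=\psi f_X$. We obtain $\psi G\in H^q$ and
$$\|\nabla^q(\psi G)\|_2^2\le e^{d/2}\bigl(16v_d\,60^dE+2D^2\bigr).$$
Now apply Lemma 3.4 to $G$ with $V=\mathbb R^d$. Since $\psi^2\ge4^{-d}$ on the unit ball,
$$\frac1{v_d}\int_{B(0,1)}|\nabla^qG|^2\le\frac{4^d}{v_d}\bigl(8\|\nabla^q(\psi G)\|_2^2+2D^2\bigr)\le C^dE+d^{Cd}.$$
The substitutions (7) give the same bound for every ball. ∎

*Proof of Theorem 3.1.* For a node $v$, let $G_v(s)$ be the expected leaf value when the protocol starts at $v$. Freshness of the rows gives $G_v=\sum_wp_wG_w$ at each internal node. At a leaf, $G_v$ is constant and $\mathcal E(G_v)=0$.

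Write the right side of (10) as $\Gamma E+D_0$, with $\Gamma=C^d\ge1$ and $D_0=d^{Cd}$. Suppose the subtree at $v$ has depth at most $h$ and $N_v$ leaves. We claim that
$$\mathcal E(G_v)\le D_0(2\Gamma)^hN_v^{1/m}.$$
If this holds for the children, then $\sum_wN_w=N_v$ and (10) bound $\mathcal E(G_v)$ by $\Gamma D_0(2\Gamma)^{h-1}N_v^{1/m}+D_0$. This proves the claim by induction. At the root it is (6). ∎

## 4 From weak derivatives to nearby signals

Theorem 3.1 concerns Lebesgue integrals, whereas the prior may be singular. We reach the prior by moving a short distance from the signal in a random direction.

**Theorem 4.1 (Stability under spread priors).** *Let $g=\alpha-k\ge8$. Let $S,S'$ be jointly distributed, each with an $(\alpha,K)$-spread law, and suppose $\|S-S'\|\le\delta$ almost surely. For a protocol with $t$ blocks, communication $b$ and at most $e^R$ output values,*
$$\mathbb E\,\mathrm{TV}(P_S,P_{S'})\le\delta\exp\Bigl(C\Bigl[\frac b{g^2}+\frac{R+\log K+dt+d\log d}{g}\Bigr]\Bigr). \tag{11}$$
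*The laws of the entire transcript under the two priors differ by at most the same bound with $R=\log2$.*

Some gap between $\alpha$ and $k$ is necessary. Take $S$ uniform on the radius-$1/2$ disc in the first $k$ coordinates, and $S'=S+\delta e_1$. One block determines any signal in that coordinate plane, so it can output the parity of $\lfloor s_1/\delta\rfloor$. The left side of (11) is then one for every small $\delta$.

Throughout this section put
$$\theta=(d-\alpha)/2,\qquad q=\lceil\theta+g/4\rceil.$$
Then
$$q-\theta\ge g/4\ge2,\qquad m=d-k-2q\ge g/2-2\ge g/4\ge2. \tag{12}$$
Let $\mathcal E_0\ge1$ be the right side of (6), and set
$$M_0=4^de^R(K\mathcal E_0)^{1/2},\qquad\tau_0=M_0^{-1/(q-\theta)}\le1.$$

### 4.1 A first derivative from a high derivative

We use Markov's polynomial inequality [4, Chapter 4]: a polynomial $T$ of degree at most $j$ on an interval of length $\tau$ satisfies $\|T'\|_\infty\le2j^2\|T\|_\infty/\tau$.

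**Lemma 4.2.** *If $\Phi\in C^q(0,1]$ satisfies $|\Phi|\le1$ and $|\Phi^{(q)}(\tau)|\le M_0\tau^{-\theta}$, then $|\Phi'|\le d^2/\tau_0$ on $(0,\tau_0]$.*

*Proof.* Let $T$ be the Taylor polynomial of degree $q-1$ at $\tau_0$. In the integral remainder at $\tau\le\tau_0$, bound $x-\tau$ by $x$. This gives
$$|\Phi-T|\le M_0\int_0^{\tau_0}x^{q-1-\theta}dx\le1,\qquad|\Phi'-T'|\le M_0\int_0^{\tau_0}x^{q-2-\theta}dx\le\frac1{\tau_0}.$$
Thus $|T|\le2$ on $[0,\tau_0]$, and Markov's inequality gives $|T'|\le4(q-1)^2/\tau_0$. Finally, $4(q-1)^2+1\le d^2$. ∎

### 4.2 Random rays from a spread prior

**Lemma 4.3.** *Let $S$ have an $(\alpha,K)$-spread law. Let $\|\zeta\|\le2$, and suppose $\zeta$ has conditional density at most $1/v_d$ given $S$. Then, for every $\tau>0$,*
$$\mathbb E\|P_{S+\tau\zeta}-P_S\|_1\le d^2\tau/\tau_0.$$

*Proof.* For $\tau>\tau_0$ the bound is trivial. We first compare two positive distances along the ray, and then let one of them tend to zero.

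Let $\mu$ be the law of $S$. For $0<\tau\le1$, the vector $S+\tau\zeta$ lies in $B(0,3)$. Its density at $x$ is at most
$$\frac{\mu(B(x,2\tau))}{v_d\tau^d}\le\frac{2^dK\tau^{-2\theta}}{v_d}. \tag{13}$$

Put $G_u(s)=P_s(u)$, and let $G_u^\eta$ be its convolution with a smooth probability density supported in $B(0,\eta)$. These functions are nonnegative and sum to one. Jensen's inequality and Theorem 3.1 give $\mathcal E(G_u^\eta)\le\mathcal E(G_u)\le\mathcal E_0$. By (13),
$$\mathbb E|\nabla^qG_u^\eta(S+\tau\zeta)|^2\le6^dK\mathcal E_0\,\tau^{-2\theta}.$$

Fix $0<\tau'<\tau\le\tau_0$. Let $\varepsilon_u$ be the random sign of $G_u^\eta(S+\tau\zeta)-G_u^\eta(S+\tau'\zeta)$, and define
$$\Phi(x)=\mathbb E\sum_u\varepsilon_u\,G_u^\eta(S+x\zeta).$$
This function is smooth and $|\Phi|\le1$. For $0<x\le1$,
$$|\Phi^{(q)}(x)|\le e^R\,2^q(6^dK\mathcal E_0)^{1/2}x^{-\theta}\le M_0x^{-\theta}.$$
Lemma 4.2 bounds $\Phi(\tau)-\Phi(\tau')$ by $d^2\tau/\tau_0$. As $\eta\to0$, we have $G_u^\eta\to G_u$ in $L^1_{\rm loc}$. The density bound (13) therefore gives
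$$\mathbb E\|P_{S+\tau\zeta}-P_{S+\tau'\zeta}\|_1\le d^2\tau/\tau_0.$$

It remains to show that $\mathbb E\|P_{S+\tau'\zeta}-P_S\|_1\to0$ as $\tau'\to0$. Each $G_u$ is a polynomial in the finitely many bounded functions $p_w$, so it suffices to treat one $p_w$. With $X$ independent of $S$,
$$\mathbb E|p_w(S+\tau'\zeta)-p_w(S)|\le\frac1{v_d}\int_{B(0,2)}\mathbb E\bigl|\pi_w(X,XS+\tau'Xv)-\pi_w(X,XS)\bigr|\,dv.$$
Lemma 2.2, applied to $\mu/K$ with moment order two, shows that $XS$ has a Lebesgue density for almost every $X$. Translates of a bounded function converge to it in $L^1_{\rm loc}$, and hence in mean against any integrable density. The right side tends to zero by dominated convergence. ∎

### 4.3 Joining the two signals

*Proof of Theorem 4.1.* We may assume $\delta>0$. Let $\xi$ be uniform on $B(0,1)$ and independent of $(S,S')$. Put $\zeta=\xi+(S'-S)/\delta$. Both $(S,\zeta)$ and $(S',\xi)$ satisfy Lemma 4.3, and their rays meet:
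$$S+\delta\zeta=S'+\delta\xi.$$
The triangle inequality and (12) give
$$\mathbb E\,\mathrm{TV}(P_S,P_{S'})\le d^2\delta/\tau_0\le\delta\,d^2M_0^{4/g}.$$
Since $m\ge g/4$, we have $\log M_0\le C(R+\log K+dt+d\log d+b/g)$. Together with $g\le d$, this proves (11).

For the last assertion, let the output be the indicator of a set of transcripts attaining the total variation between the two transcript laws. ∎

## 5 Simulation from a dyadic cell

From now on $d$ is sufficiently large, $1\le k\le d/2$, and $S=\phi(Z)$. The protocol has $t$ blocks and communication $b$, and $L$ is defined by (1). When $g\ge d/8$ and $K\le10^d$, the exponent in (11) is at most $C(L+R/d)$. This remains true in dimension $d+1$.

**Theorem 5.1 (Cell simulation).** *Let the output $U$ have at most $e^R$ values. Given $Q_J$, draw $Z'$ uniformly from $Q_J$, independently of $Z$. Let $U'$ be the output of a fresh run on $\phi(Z')$. Then*
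$$\mathrm{TV}\bigl((Z,U),(Z,U')\bigr)\le2^{-J}\exp\bigl(C(L+R/d)\bigr).$$

*Proof.* By Lemma 2.1, $S$ and $S'=\phi(Z')$ have the same $(n,5^d)$-spread law, and $\|S-S'\|\le2^{1-J}$. By convexity, the displayed total variation is at most $\mathbb E\,\mathrm{TV}(P_S,P_{S'})$. Apply Theorem 4.1. ∎

### 5.1 Functions with arbitrary range

When each signal has one correct answer, the length of the output does not matter. For a measurable $f$ from $Q_0$ to a countable set, recall that
$$\mathrm{acc}_J(f)=\mathbb E\max_y\mathbb P(f(Z)=y\mid Q_J).$$

**Corollary 5.2.** *Let $0<\eta<1/2$ and $J\ge C(L+\log(1/\eta))$. Every output $U$ with values in that countable set satisfies*
$$\mathbb P(U=f(Z))\le\mathrm{acc}_J(f)+\eta.$$

*Proof.* Let $h$ assign each possible value, independently and uniformly, to one of $N=\lceil4/\eta^2\rceil$ classes. For fixed $h$, apply Theorem 5.1 to the output $h(U)$. The simulated output is conditionally independent of $Z$ given $Q_J$. Hence
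$$\mathbb P(U=f(Z))\le\mathbb P\bigl(h(U)=h(f(Z))\bigr)\le\mathrm{acc}_J(h\circ f)+\eta/2.$$

Fix a cell. Let $r_y$ be the conditional probabilities of $f(Z)$, let $r_*$ be their maximum, and put
$$Y=\sum_{y\ne y'}r_yr_{y'}\mathbf 1\{h(y)=h(y')\}.$$
The mass $x$ of any class satisfies $x^2\le r_*x+Y$, so $x\le r_*+\sqrt Y$. Since $\mathbb E_hY\le1/N$, averaging gives $\mathbb E_h\mathrm{acc}_J(h\circ f)\le\mathrm{acc}_J(f)+\eta/2$. ∎

### 5.2 The entire transcript

**Corollary 5.3 (Small noise is undetectable).** *Let $\Pi^\sigma$ be the transcript when independent $N(0,\sigma^2)$ noise is added to every label. Then*
$$\mathrm{TV}(\Pi^0,\Pi^\sigma)\le\sigma e^{CL}.$$

*Proof.* We may assume $\sigma\le1$. Define a protocol in dimension $d+1$ that discards the last column of each matrix, doubles the labels, and applies the original rules. On signal $(S,\sigma)/2$, its transcript has the law of $\Pi^\sigma$, because the discarded column supplies the noise. On signal $(S,0)/2$, it has the law of $\Pi^0$.

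These two signals are at distance $\sigma/2$, and both laws are $(n,10^d)$-spread. Apply the last assertion of Theorem 4.1. ∎

**Corollary 5.4 (Fixed coordinates).** *For every fixed set $F$ of $j$ cube coordinates, where $1\le j\le d/4$,*
$$I(Z_F;\Pi)\le CjL.$$

*Proof.* Let $Y_i$ list the first $i$ dyadic digits of the coordinates in $F$. Take two values of $Z_F$ with the same $Y_i$, and give them the same uniform remaining coordinates. The resulting signals are within $2^{1-i}$ of each other. By Lemma 2.1 their laws are $(n-j,5^d)$-spread, and $n-j-k\ge d/8$. Their transcript laws therefore differ by at most $\varepsilon_i=\min\{1,2^{-i}e^{CL}\}$.

By convexity, the law of $\Pi$ given $Y_{i+1}$ is within $\varepsilon_i$ of its law given $Y_i$. Its likelihood ratio $\rho$ against that law is at most $2^j$. Since $\rho\log\rho\le(\rho-1)_+(1+j\log2)$, we obtain
$$I(Y_{i+1};\Pi\mid Y_i)\le2j\varepsilon_i.$$
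The variables $Y_i$ generate $Z_F$. The chain rule now gives $I(Z_F;\Pi)\le2j\sum_i\varepsilon_i\le CjL$. ∎

### 5.3 Application to finite-state Gaussian regression

Consider a learner as in [8, Section 2], with everywhere-defined Borel rules. It keeps one of $2^M$ states between samples and stops after at most $T$ samples. Its output uses its terminal state, its stopping index and fresh randomness, and may now take values in any countable set.

**Corollary 5.5.** *Theorem 5.1 and Corollaries 5.2 and 5.3 apply to the learner's output with $L$ replaced by*
$$(1+T/d)(1+M/d^2)+\log d.$$
*In particular, fix $A>0$ and $0<\eta<1/2$. Suppose $M\le Ad^2$ and $J\ge C_{A,\eta}\log d$. Each of the following tasks requires $T\ge c_A\,dJ$:*

1. *computing a function $f(Z)$ with probability greater than $\mathrm{acc}_J(f)+\eta$;*
2. *distinguishing exact labels from labels with Gaussian noise of standard deviation $2^{-J}$, with advantage $\eta$.*

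*Proof.* Use $t=\lceil T/k\rceil$ blocks of $k=\lfloor d/2\rfloor$ rows. A block reports its continuing state, or its terminal state and stopping offset, or that the learner had already stopped. This takes at most $(k+2)2^M+1$ values, and the transcript determines the output law. Thus
$$t+b/d^2\le C(1+T/d)(1+M/d^2).$$
The two sample bounds follow by rearranging Corollaries 5.2 and 5.3. ∎

## 6 Matching protocols

Assume now that $d/20\le k\le d/2$. The upper bounds come from iterative refinement with rounded equations.

We use the following estimates for a standard Gaussian $N\times N'$ matrix with $N\ge N'$ [3, Theorem II.13]. Each of
$$\sigma_{\max}\le\sqrt N+\sqrt{N'}+x,\qquad\sigma_{\min}\ge\sqrt N-\sqrt{N'}-x$$
fails with probability at most $e^{-x^2/2}$.

### 6.1 Finding the cell

**Proposition 6.1.** *There is an absolute integer $t_0$ with the following property. For $A\ge1$ and $t\ge t_0$, some protocol with $t$ messages of at most $\exp(Ad^2)$ values produces an estimate $\hat s$ such that*
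$$\mathbb P\{\|\hat s-s\|\le e^{-cAt}\}\ge1-e^{-cdt}\qquad\text{whenever }\|s\|\le1.$$

*Proof.* Group the blocks into epochs of length $t_0$. Maintain a ball $B(x,r)$ containing $s$, starting with $B(0,1)$, and put $v=(s-x)/r$. Set
$$k'=\lceil4d/t_0\rceil,\qquad\gamma=e^{-A}/(6\sqrt{t_0}).$$

Each block takes the matrix $X'$ of its first $k'$ rows and computes $[X',X'v]$ from its labels. If this matrix has operator norm above $3\sqrt d$, the block reports failure. Otherwise it sends the first point of a fixed net within operator distance $\gamma\sqrt d$. By volume comparison, the net needs at most $(1+6/\gamma)^{k'(d+1)}$ points. For a large absolute $t_0$, we have $k'\le d/20$ and the alphabet has at most $\exp(Ad^2)$ values.

If no block fails, stack the messages into $[\tilde X,\tilde y]$. This differs from the exact stack $[X,Xv]$ by at most $e^{-A}\sqrt d/6$ in operator norm. Consequently
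$$\|\tilde Xv-\tilde y\|\le e^{-A}\sqrt d/4.$$
If $\sigma_{\min}(\tilde X)\ge\sqrt d/4$, the least-squares solution $\hat v$ satisfies $\|\hat v-v\|\le e^{-A}$. In that case replace the ball by $B(x+r\hat v,e^{-A}r)$. In every other case keep it. The ball always contains $s$.

An epoch shrinks the ball whenever each $\|X'\|\le2\sqrt d$ and $\sigma_{\min}(X)\ge\sqrt d/2$. These events have probability at least $1-e^{-cd}$ and are independent across epochs. At least half of the epochs therefore succeed, except with probability $e^{-cdt}$. Output the final center. ∎

**Theorem 6.2 (Messages and digit depth).** *There are absolute $c,C>0$ with the following property. If $A\ge1$, $t\ge C$ and $At\ge C\log d$, then every measurable $f$ on $Q_0$ with countable range satisfies*
$$\mathrm{acc}_{\lfloor cAt\rfloor}(f)-\frac1d\le\mathrm{opt}_{t,A}(f)\le\mathrm{acc}_{\lceil CAt\rceil}(f)+\frac1d.$$

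*Proof.* The upper bound is Corollary 5.2 with $b=Atd^2$ and $\eta=1/d$.

For the lower bound, let $c_1$ be the constant of Proposition 6.1. Put $\rho=e^{-c_1At}$ and $J=\lfloor c_1At/2\rfloor$. The point $Z$ is within $\rho$ of the boundary of its level-$J$ cell with probability at most $2d^{3/2}2^J\rho$. The estimate of Proposition 6.1 therefore identifies $Q_J$, except with probability
$$2d^{3/2}2^J\rho+e^{-c_1dt}\le1/d.$$
Output the most likely value of $f$ on the identified cell. ∎

### 6.2 Sharpness of the estimates

The simulator in Theorem 5.1 is within a factor two of the best one. Indeed, suppose another output generated from $Q_J$ has error $\eta$. Its joint law with $Q_J$ is then within $\eta$ of that of $U'$. Both outputs are conditionally independent of $Z$ given the cell, so $U'$ has error at most $2\eta$.

**The communication term.** Let $f$ be the $(J+1)$st dyadic digit of $Z_1$. Then $\mathrm{acc}_J(f)=1/2$ and $\mathrm{acc}_{J+1}(f)=1$. By Theorem 6.2, even a one-bit output can require level $\Omega(At)=\Omega(b/d^2)$.

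**The block term.** In the notation of Proposition 6.1, let a block send only the projection of $v$ onto its row space, to accuracy $1/500$. This takes $O(d)$ nats. By concentration of the beta law, the remaining component has squared norm at most $39/40$, except with probability $e^{-cd}$. Each block thus shrinks the radius by the factor $0.99$. For $C\log d\le t\le e^{cd/2}$, this protocol finds a digit at level $\Omega(t)$, although $b/d^2=O(t/d)$.

**The output term.** Let $\omega$ be the direction of the first row. Output $(\omega,\langle\omega,S\rangle)$, with each part rounded to accuracy $\delta<1$. Here $t=1$ and $b=R\le(d+1)\log(3/\delta)$. The true signal always satisfies the reported equation within $2\delta$.

It satisfies the simulated equation within $2\delta$ only if $|\langle\omega',S-S'\rangle|\le4\delta$, where $\omega'$ is an independent uniform direction. With probability at least $3/4$ we have $\|S-S'\|\ge|Z_1-Z_1'|\ge2^{-J}/(8\sqrt d)$. The event therefore has probability at most $1/4+Cd2^J\delta$. Simulation needs level at least $\log_2(1/\delta)-C\log d$, which has order $R/d$ for small $\delta$.

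**The noise level.** Run Proposition 6.1 on $t-1$ blocks, and let $\rho=e^{-cA(t-1)}$ be its error bound. In the last block, test whether one fresh residual has absolute value at most $3\rho$. Exact labels pass with probability at least $0.9$. Under noise $\sigma\ge100\rho$, the Gaussian density bound makes the passing probability at most $0.03$. Together with Corollary 5.3, this shows that the noise threshold for detection with constant advantage is $\exp(-\Theta(At))$ in the range of Theorem 6.2.

## References

[1] D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory.* Springer, 1996.

[2] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[3] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, 2001.

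[4] R. A. DeVore and G. G. Lorentz. *Constructive Approximation.* Springer, 1993.

[5] S. Garg, P. K. Kothari, and R. Raz. Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG. *APPROX/RANDOM*, 2020.

[6] F. Golse, P.-L. Lions, B. Perthame, and R. Sentis. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* 76 (1988), 110–125.

[7] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[8] OpenAI. Localization costs and information growth for exact Gaussian observations. Preprint, September 2026. github.com/openai/math.

[9] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, September 2026. github.com/openai/math.

[10] OpenAI. Projection moments, positive cap domination, and Riesz estimates on the sphere. Preprint, September 2026. github.com/openai/math.

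[11] A. Pensia, D. Gupta, K. A. Verchand, V. Sharan, and A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[12] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[13] V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
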